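\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{min\,rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A MATRIX AND ITS INVERSE: MINIMAL RANKS FOR ARBITRARY PATTERNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Woerdeman showed that the minimal ranks of the lower triangular part
of an invertible $N\times N$ matrix and of the strictly lower
triangular part of its inverse add up to $N$. We specify the matrix
on an arbitrary pattern, and its inverse on the transposed
complementary pattern. Over an infinite field, we show that these two
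partial matrices have completions $A$ and $B$ with $\ker A=\ran B$,
so that their minimal ranks add up to at most $N$. The sum equals $N$
for all invertible matrices exactly when the pattern is triangular up
to permutations. The completions also exist over a finite field that
is large enough for the pattern, but over every finite field there is
a pattern for which the inequality fails.
\end{abstract}

\bigskip

\noindent{\bf MR Classification:} 15A83, 15A09, 15A03.

\section{Introduction}

Our starting point is the following theorem of Woerdeman \cite{W1},
which is the main subject of \cite{W4}:

{\it If the $N\times N$ block matrix $(T_{ij})_{i,j=1}^n$, with
possibly rectangular blocks, has the conformally partitioned inverse
$(S_{ij})_{i,j=1}^n$, then}
\begin{equation}\label{mr}
\mr\begin{pmatrix} T_{11} & ? & \cdots & ? \\
T_{21} & T_{22} & \cdots & ? \\ \vdots & & \ddots & \vdots \\
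T_{n1} & T_{n2} & \cdots & T_{nn}\end{pmatrix}
+\mr\begin{pmatrix} ? & ? & \cdots & ? \\ S_{21} & ? & \cdots & ? \\
\vdots & \ddots & \ddots & \vdots \\
S_{n1} & \cdots & S_{n,n-1} & ?\end{pmatrix}=N.
\end{equation}
In (\ref{mr}) the $(j,i)$ entry of the inverse is specified exactly
when the $(i,j)$ entry of the matrix is not. This rule attaches a
dual pattern $J^*$ to any pattern $J$. We prove that over an infinite
field
\begin{equation}\label{main}
\mr(T|J)+\mr(T^{-1}|J^*)\le N
\end{equation}
for every invertible $N\times N$ matrix $T$ and {\it every} pattern
$J$. Here $T|J$ is the partial matrix that retains the entries of $T$
in the positions $J$. In fact, the two partial matrices can be
completed so that the kernel of the first is the range of the second.
For triangular patterns the proof works over any field and the
opposite inequality is elementary, so (\ref{mr}) is recovered.

Formula (\ref{mr}) contains the nullity theorem of \cite{Gu} and
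\cite{FM} (see also \cite{SN}). That theorem has since been extended
to principal pivot transforms \cite{Br} and to infinite dimensions
\cite{Ku}; these extensions concern fully specified submatrices. The
closest earlier result that we know of is (\ref{mr}) itself. Since
shrinking a pattern enlarges its dual, (\ref{mr}) implies
(\ref{main}) whenever one of the two partial matrices has the same
minimal rank as one of its triangular parts. This is so for banded
patterns \cite{W3}. However, the minimal rank can exceed that of all
triangular parts already when the bipartite graph of the pattern is a
six cycle (see \cite{CJRW}, \cite{GW}). Our proof uses no formula for
the minimal rank and no genericity of the data. It rests on a fixed
point argument.

In Section 3 we examine the role of the field. It turns out that
(\ref{main}) holds for all patterns and all invertible matrices if
and only if the field is infinite.

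\section{Minimal ranks on a pattern and its dual}

We first fix the notation. Let $\F$ be a field and write
$[n]=\{1,\ldots,n\}$. A {\it pattern} is a set
$J\subseteq[m]\times[n]$. For $M\in\F^{m\times n}$, a {\it
completion} of the partial matrix $M|J$ is a matrix in
$\F^{m\times n}$ that agrees with $M$ on $J$, and $\mr(M|J)$ is the
least rank of a completion. A matrix is {\it supported on} $J$ if it
vanishes outside $J$. We put $J^t=\{(j,i):(i,j)\in J\}$, and we
define the {\it dual pattern} by
$$J^*=\{(j,i)\in[n]\times[m]:(i,j)\notin J\}.$$

Let $J_i=\{j:(i,j)\in J\}$. The {\it width} $w(J)$ is the least
number of chains, with respect to inclusion, into which the sets
$J_1,\ldots,J_m$ can be split. A block pattern with $k$ block rows
has width at most $k$, whatever the sizes of the blocks. We call $J$
{\it triangular} if $w(J)=1$. Up to permutations of the rows and of
the columns, these are the block triangular patterns that occur in
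(\ref{mr}), where blocks may have no rows or no columns.

Our main result is the following.

\begin{theorem}\label{inv}
Let $T\in\F^{N\times N}$ be invertible and let
$J\subseteq[N]\times[N]$. Suppose that $\F$ has at least $w(J)$
elements. Then there are a completion $A$ of $T|J$ and a completion
$B$ of $T^{-1}|J^*$ such that
$$\ker A=\ran B.$$
In particular, $\mr(T|J)+\mr(T^{-1}|J^*)\le N$.
\end{theorem}

The hypothesis on $\F$ is automatic when $\F$ is infinite, and also
when $w(J)\le2$.

The main step in the proof is to find a subspace that contains the
range of a completion of $T^{-1}|J^*$ and is annihilated by a
completion of $T|J$. It will be spanned by vectors in general
position in the members of a flag. The next lemma chooses the flag,
and the number of vectors to be taken from each member. The use of a
fixed point to produce supporting prices is familiar from equilibrium
theory (see, e.g., \cite{Ga}), and the weights $\mu_\theta$ below are
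those of the Lov\'asz extension \cite{Lo}. We need Kakutani's theorem
\cite{Ka}: {\it if $\Phi$ assigns to each point of a nonempty compact
convex set $C\subset\mathbb{R}^k$ a nonempty convex subset of $C$,
and $\Phi$ has closed graph, then $x\in\Phi(x)$ for some $x\in C$.}

\begin{lemma}\label{chain}
Let $\rho_1,\ldots,\rho_N$ be integer valued functions on the subsets
of $[N]$ that are nondecreasing with respect to inclusion. Then there
are a chain
$\emptyset=Z_0\subset Z_1\subset\cdots\subset Z_N=[N]$ and integers
$0=d_0\le d_1\le\cdots\le d_N$ such that, for every $j$, the minimum
$$\min_{0\le k\le N}\big(\rho_j(Z_k)-d_k\big)$$
is attained both at an index $k$ with $j\notin Z_k$ and at an index
$k$ with $j\in Z_k$.
\end{lemma}

{\bf Proof.} Let $\Delta$ be the simplex of nonnegative real arrays
$\pi=(\pi(j,Z))$, $j\in[N]$, $Z\subseteq[N]$, with total sum $1$.
Call $\pi$ {\it optimal} if it minimizes
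$\sum_{j,Z}\pi(j,Z)\rho_j(Z)$ among the arrays in $\Delta$ with the
same row and column sums. By linear programming duality, $\pi$ is
optimal if and only if there are real numbers $c_j$ and $d(Z)$ such
that for all $j$ and $Z$
\begin{equation}\label{dual}
c_j+d(Z)\le\rho_j(Z),\quad\hbox{with equality when }\pi(j,Z)>0.
\end{equation}
Thus the optimal arrays form a union of closed faces of $\Delta$,
which is a closed set. As the $\rho_j$ are integer valued,
(\ref{dual}) remains true when each $c_j$ is rounded up and each
$d(Z)$ is rounded down. So these numbers may be taken to be integers.

For $\theta\in[0,1]^N$ let $\mu_\theta$ be the distribution of the
random set $\{i:\theta_i>\tau\}$, where $\tau$ is uniform on $(0,1)$.
Explicitly,
$$\mu_\theta(Z)=\max\Big\{0,\ \min_{i\in Z}\theta_i
-\max_{i\notin Z}\theta_i\Big\},$$
where an empty minimum is $1$ and an empty maximum is $0$. These
numbers are continuous in $\theta$, and the sets $Z$ with
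$\mu_\theta(Z)>0$ form a chain. If $\theta_j=1$ all of these sets
contain $j$, and if $\theta_j=0$ none of them does.

Let $\Pi(\theta)$ be the set of optimal arrays with
$$\sum_Z\pi(j,Z)=\frac1N\quad(j\in[N]),\qquad
\sum_j\pi(j,Z)=\mu_\theta(Z)\quad(Z\subseteq[N]).$$
This is the solution set of a feasible and bounded linear program, so
it is nonempty and convex. By the above, $\Pi$ has closed graph. Put
$$h_j(\pi)=\frac12-N\sum_{Z\ni j}\pi(j,Z),$$
and let $\phi(\theta,\pi)\in[0,1]^N$ have as its $j$th coordinate the
point of $[0,1]$ nearest to $\theta_j+h_j(\pi)$. Apply Kakutani's
theorem to $(\theta,\pi)\mapsto\{\phi(\theta,\pi)\}\times\Pi(\theta)$
on $[0,1]^N\times\Delta$. We obtain $\theta$ and $\pi\in\Pi(\theta)$
with $\phi(\theta,\pi)=\theta$. If $h_j(\pi)>0$, then $\theta_j=1$,
which gives $h_j(\pi)=-\frac12$. If $h_j(\pi)<0$, then $\theta_j=0$,
which gives $h_j(\pi)=\frac12$. Hence $h_j(\pi)=0$ for all $j$. In
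particular, $\pi(j,Z)$ is positive for some $Z$ that contains $j$,
and for some $Z$ that does not.

Extend the support of $\mu_\theta$ to a maximal chain
$Z_0\subset\cdots\subset Z_N$. Choose integers as in (\ref{dual}) for
this $\pi$, and put
$$d_k=\min_{i}\big(\rho_i(Z_k)-c_i\big).$$
These integers are nondecreasing in $k$, and
$\rho_j(Z_k)-d_k\ge c_j$ for all $j$ and $k$. By (\ref{dual}),
equality holds when $\pi(j,Z_k)>0$. Subtracting $d_0$ from every
$d_k$ finishes the proof. $\square$

\begin{proposition}\label{sub}
Let $s_1,\ldots,s_N$ be a basis of $\F^N$. Let $L_1,\ldots,L_N$ be
subspaces of $\F^N$ that can be split into $w$ chains, where $\F$ has
at least $w$ elements. Then there is a subspace $W$ such that for all
$j$
\begin{equation}\label{two}
s_j\in W+L_j\quad\hbox{and}\quad
W\cap L_j\subseteq\spn\{s_i:i\ne j\}.
\end{equation}
\end{proposition}

{\bf Proof.} Apply Lemma \ref{chain} to
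$\rho_j(Z)=\dim(\spn\{s_i:i\in Z\}+L_j)$, and put
$V_k=\spn\{s_i:i\in Z_k\}$. We construct subspaces
$0=W_0\subseteq\cdots\subseteq W_N=W$ with $W_k\subseteq V_k$. To get
$W_k$ from $W_{k-1}$, adjoin $d_k-d_{k-1}$ vectors of $V_k$, one at a
time, by the following rule. If $W'$ is the span so far, the next
vector must lie outside $W'+L_j$ for every $j$ with
$V_k\not\subseteq W'+L_j$. (If there is no such $j$, take the zero
vector.) Such a vector exists. Indeed, the proper subspaces
$V_k\cap(W'+L_j)$ of $V_k$ that have to be avoided lie in at most $w$
chains, and a vector space over a field with at least $w$ elements is
not a union of $w$ or fewer proper subspaces.

Fix $j$ and put $a_k=\dim(W_k+L_j)$. Each vector adjoined at stage
$k$ raises $\dim(W'+L_j)$ by one, unless already $W'+L_j=V_k+L_j$.
Hence $a_0=\rho_j(Z_0)$ and
$a_k=\min\{a_{k-1}+d_k-d_{k-1},\ \rho_j(Z_k)\}$. By induction,
$$a_k-d_k=\min_{0\le l\le k}\big(\rho_j(Z_l)-d_l\big).$$
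If $k$ is an index at which the minimum in Lemma \ref{chain} is
attained, it follows that
$$a_k=\rho_j(Z_k),\qquad a_N-a_k=d_N-d_k.$$
The first equality gives $V_k\subseteq W_k+L_j$. The second says that
the $d_N-d_k$ vectors adjoined after stage $k$ are linearly
independent modulo $W_k+L_j$, so that $W\cap L_j\subseteq W_k$. Thus
$$W\cap L_j\subseteq V_k\subseteq W+L_j.$$
Using this once with $j\in Z_k$ and once with $j\notin Z_k$, we get
(\ref{two}). $\square$

\bigskip

{\bf Proof of Theorem \ref{inv}.} Let $t_1,\ldots,t_N$ be the rows of
$T$, viewed as functionals on $\F^N$, and let $s_1,\ldots,s_N$ be the
columns of $S=T^{-1}$. Then $\ker t_i=\spn\{s_l:l\ne i\}$. Let $L_i$
be the space of vectors that vanish outside $J_i$. Observe that
\begin{itemize}
\item[(a)] $A$ is a completion of $T|J$ if and only if, for all $i$,
the $i$th row of $A-T$ annihilates $L_i$;
\item[(b)] $B$ is a completion of $S|J^*$ if and only if, for all
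$i$, the $i$th column of $B-S$ lies in $L_i$.
\end{itemize}
Take $W$ as in Proposition \ref{sub}. Since $s_i\in W+L_i$, there is
a completion $B$ with all its columns in $W$. Since $t_i$ vanishes on
$W\cap L_i$, there is a functional that equals $t_i$ on $L_i$ and
vanishes on $W$. These functionals are the rows of a completion $A$,
and $AB=0$.

Among all pairs of completions with $AB=0$, now choose one for which
$\rank A+\rank B$ is maximal. Suppose that $\ran B\ne\ker A$, so that
$\rank A+\rank B<N$. At most $\rank A$ rows of $A$ lie outside the
span of the other rows, and likewise for the columns of $B$. So there
is an $i$ such that row $i$ of $A$ is a combination of the other rows
of $A$, and column $i$ of $B$ is a combination of the other columns
of $B$.

If $L_i\cap\ker A$ contains a vector outside $\ran B$, add this
vector to column $i$ of $B$. Otherwise
$$(\ran B+L_i)\cap\ker A=\ran B+(L_i\cap\ker A)=\ran B\ne\ker A.$$
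Then some functional vanishes on $\ran B+L_i$ but not on $\ker A$,
and we add it to row $i$ of $A$. In both cases we obtain completions
with product zero and a larger sum of ranks. This contradiction shows
that $\ran B=\ker A$. $\square$

\bigskip

Next we determine the patterns for which (\ref{main}) is always an
equality. The ``if'' part below is Woerdeman's formula (\ref{mr}),
which we derive from Theorem \ref{inv}.

\begin{proposition}\label{eq}
Let $\F$ be any field and let $J\subseteq[N]\times[N]$. Then
$\mr(T|J)+\mr(T^{-1}|J^*)=N$ for all invertible
$T\in\F^{N\times N}$ if and only if $J$ is triangular.
\end{proposition}

{\bf Proof.} Let $J$ be triangular. As $w(J)=1$, Theorem \ref{inv}
shows that the sum is at most $N$. Let $A=T-X$ and $B=T^{-1}-Y$ be
any completions, so that $X$ vanishes on $J$ and $Y$ is supported on
$J^t$. If $X_{ij}Y_{jk}\ne0$, then $j\in J_k\setminus J_i$, and
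therefore $J_i\subsetneq J_k$. Hence $XY$ is nilpotent. Thus
$AT^{-1}+XB=I-XY$ is invertible, and $\rank A+\rank B\ge N$.

If $J$ is not triangular, there are $(i,j),(k,l)\in J$ with
$(i,l),(k,j)\notin J$. Let $T$ be a permutation matrix with ones at
$(i,j)$ and $(k,l)$, and let $r$ be the number of its ones that lie
in $J$. Erasing the ones outside $J$ and putting ones at $(i,l)$ and
$(k,j)$ gives a completion of $T|J$ of rank $r-1$. Exactly $N-r$ ones
of $T^{-1}=T^t$ lie in $J^*$, so $\mr(T^{-1}|J^*)\le N-r$. The sum is
therefore less than $N$. $\square$

\bigskip

In \cite{W4}, formula (\ref{mr}) is used to obtain Asplund's theorem
\cite{As} on inverses of band matrices. Theorem \ref{inv} gives a low
rank representation of the same type for an arbitrary sparsity
pattern. The number $r$ below is the rank parameter of Haemers
\cite{Ha}.

\begin{corollary}
Let $\F$ be infinite and let $E\subset[N]\times[N]$ be a set of
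off-diagonal positions. Consider the $N\times N$ matrices whose
diagonal entries are nonzero and whose off-diagonal entries vanish
outside $E$, and let $r$ be their least rank. If $S$ is an invertible
matrix of this kind, then there are $F\in\F^{N\times(N-r)}$ and
$G\in\F^{(N-r)\times N}$ with $(S^{-1})_{ji}=(FG)_{ji}$ for all
$(i,j)\in E$.
\end{corollary}

{\bf Proof.} Take $T=S^{-1}$ and $J=E^t$ in Theorem \ref{inv}. Then
$J^*$ is the complement of $E$, so $\mr(S|J^*)\ge r$. $\square$

\bigskip

There is also a version for singular and rectangular matrices. Given
$M\in\F^{m\times n}$ and $K\subseteq[m]\times[n]$, put $N=n+m$ and
\begin{equation}\label{border}
T=\begin{pmatrix}I_n&0\\M&I_m\end{pmatrix},\qquad
J=([N]\times[N])\setminus\{(j,n+i):(i,j)\in K\}.
\end{equation}
Then $w(J)=w(K^t)$. The completions of $T|J$ arise by replacing the
zero block by a matrix $X$ supported on $K^t$, and such a completion
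has rank $N-\dim\ker(I-XM)$. The specified entries of $T^{-1}|J^*$
are those of $(-M)|K$. Consequently,
\begin{equation}\label{transfer}
\mr(T|J)+\mr(T^{-1}|J^*)=N+\mr(M|K)-\max_X\dim\ker(I-XM),
\end{equation}
where $X$ runs over the $n\times m$ matrices supported on $K^t$.

\begin{corollary}\label{rect}
Let $M\in\F^{m\times n}$ and $K\subseteq[m]\times[n]$, and suppose
that $\F$ has at least $w(K^t)$ elements. Then there is an $X$
supported on $K^t$ with
$$\dim\ker(I-XM)\ge\mr(M|K).$$
In particular, if $M$ is a minimal rank completion of $M|K$, then
$MXM=M$ for some $X$ supported on $K^t$.
\end{corollary}

{\bf Proof.} The first statement follows from (\ref{transfer}) and
Theorem \ref{inv}. If $\rank M=\mr(M|K)$, it gives
$\F^n=\ker M\oplus\ker(I-XM)$, and $M-MXM$ vanishes on both summands.
$\square$

\section{The role of the field}

Since (\ref{mr}) is valid over every field, one may wonder whether
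the hypothesis on $\F$ in Theorem \ref{inv} is needed. It is. For the
existence of $A$ and $B$ the bound in terms of the width is best
possible, and without some bound even the inequality (\ref{main}) is
false.

\begin{theorem}\label{finite}
Let $\F$ be a finite field with $q$ elements.
\begin{itemize}
\item[{\rm(i)}] There are an invertible $T$ and a pattern $J$ of
width $q+1$ such that $AB\ne0$ for all completions $A$ of $T|J$ and
$B$ of $T^{-1}|J^*$.
\item[{\rm(ii)}] For some $N$ there are an invertible
$T\in\F^{N\times N}$ and a pattern $J$ with
$\mr(T|J)+\mr(T^{-1}|J^*)>N$.
\end{itemize}
\end{theorem}

Both examples have the form (\ref{border}) and use the following
observation.

\begin{lemma}\label{trace}
Let $U\in\F^{m\times k}$ and $H,\Omega\in\F^{k\times k}$, where $H$
is invertible and $\tr(\Omega H^{-1})\ne0$. Put $M=UHU^t$, and
suppose that $U\Omega U^t$ vanishes on $K$. Then $\dim\ker(I-XM)<k$
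for every $X$ supported on $K^t$.
\end{lemma}

{\bf Proof.} We have $\dim\ker(I-XM)=\dim\ker(I_k-HU^tXU)$. If this
number equals $k$, then $U^tXU=H^{-1}$, and
$0=\tr(U\Omega U^tX)=\tr(\Omega H^{-1})$, a contradiction. $\square$

\bigskip

{\bf Proof of Theorem \ref{finite}.} The map $x\mapsto x^2+x$ on $\F$
is not injective, hence not surjective. So we can choose
$\delta\in\F$ such that $x^2+x+\delta$ has no root in $\F$. For
$u,v\in\F^2$ put $b(u,v)=u^tH_0v$ and $[u,v]=u^t\Omega_0v$, where
$$H_0=\begin{pmatrix}1&1\\0&\delta\end{pmatrix},\qquad
\Omega_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then $b(u,u)\ne0$ for $u\ne0$, and
$\tr(\Omega_0H_0^{-1})=1/\delta\ne0$. Also, $[u,v]=0$ exactly when
$u$ and $v$ are linearly dependent.

(i) Let $p_1,\ldots,p_{q+1}$ span the $q+1$ one-dimensional subspaces
of $\F^2$. Let $M=(b(p_i,p_j))_{i,j=1}^{q+1}$, let $K$ be the
diagonal, and define $T$ and $J$ by (\ref{border}). Then $w(J)=q+1$.
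Suppose that $AB=0$, and let $X$ be the upper right block of $A$. For
$j\le q+1$, the $j$th column $\binom{\xi}{\eta}$ of $B$ satisfies
$$\xi+X\eta=0,\qquad M\xi+\eta=0,\qquad \eta_j=-b(p_j,p_j)\ne0.$$
So for each $j$ the space $\ker(I-XM)$ contains a vector $\xi$ with
$(M\xi)_j\ne0$. By Lemma \ref{trace} this space has dimension at most
one, so a single $\xi$ serves for all $j$. But $(M\xi)_j=b(p_j,z)$
with $z=\sum_i\xi_ip_i$, and the linear form $b(\cdot,z)$ vanishes at
some $p_j$. This is a contradiction.

(ii) Let the rows of $U$ consist of one nonzero vector from each
one-dimensional subspace of $\F^4$, and put
$$H=H_0\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Omega=\Omega_0\oplus\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Again $\tr(\Omega H^{-1})=1/\delta$. For $x=(u,\alpha,\alpha')$ and
$y=(v,\beta,\beta')$ in $\F^2\times\F\times\F$ we have
$$x^tHy=b(u,v)+\alpha\beta'+\alpha'\beta,\qquad
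x^t\Omega y=[u,v]+\alpha\beta.$$
Let $M=UHU^t$, and let $K$ be the set of zero positions of
$U\Omega U^t$. By Lemma \ref{trace} and (\ref{transfer}), it suffices
to prove that $\mr(M|K)\ge4$.

Suppose that $C$ is a completion of rank at most $3$. Extend it to a
matrix indexed by $\F^4\times\F^4$ by requiring $C(x,y)$ to be
homogeneous (of degree one) in $x$ and in $y$. The rank is unchanged,
and $C(x,y)=x^tHy$ whenever $x^t\Omega y=0$. In particular, with
$e_1,\ldots,e_4$ the standard basis, $C(x,e_4)=\alpha$ and
$C(e_4,y)=\beta$. So the submatrix with rows $e_3,e_4$ and columns
$e_4,e_3$ is
$\left(\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right)$ for
some $\tau$. The corresponding Schur complement
$$C(x,y)-\alpha\big(C(e_3,y)-\tau\beta\big)-\beta\,C(x,e_3)$$
has rank at most one, and it vanishes when $x=e_3$ or $y=e_3$.
Setting $\alpha'=\beta'=0$, we obtain homogeneous functions $f,g,c,a$
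on $\F^2\times\F$, with $c(0,1)=a(0,1)=0$, such that
\begin{equation}\label{E}
b(u,v)=\alpha g(v,\beta)+\beta f(u,\alpha)+c(u,\alpha)a(v,\beta)
\quad\hbox{if }[u,v]+\alpha\beta=0.
\end{equation}

Taking $(u,\alpha)=(0,1)$ and $\beta=0$ in (\ref{E}) gives
$g(v,0)=0$, and in the same way $f(u,0)=0$. Taking $u=v\ne0$ and
$\alpha\beta=0$ now gives
$$c(v,\alpha)a(v,0)=c(v,0)a(v,\beta)=b(v,v)\ne0
\qquad(\alpha,\beta\in\F).$$
Thus for $v\ne0$ the values $c(v,\alpha)=c(v)$ and $a(v,\beta)=a(v)$
are nonzero and do not depend on $\alpha$ and $\beta$.

Let $u$ and $v$ be independent, let $\alpha\ne0$, and let
$\beta=-[u,v]/\alpha$. Dividing (\ref{E}) by $\alpha\beta$ gives
$$-\frac{b(u,v)-c(u)a(v)}{[u,v]}=f(u/\alpha,1)+g(v/\beta,1).$$
Sum this over all $\alpha\ne0$. Then $\beta$ also runs over the
nonzero elements, and $q-1=-1$ in $\F$. With
$s(u)=\sum_{\alpha\ne0}f(u/\alpha,1)$ and
$t(v)=\sum_{\beta\ne0}g(v/\beta,1)$ we get
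\begin{equation}\label{F}
b(u,v)=c(u)a(v)+\big(s(u)+t(v)\big)[u,v].
\end{equation}
As $c(v)a(v)=b(v,v)$, homogeneity shows that (\ref{F}) also holds for
dependent nonzero $u$ and $v$.

If $q=2$, then $c(u)=a(v)=1$ for nonzero $u,v$. Add (\ref{F}) over
the six ordered pairs of distinct nonzero vectors. The right hand
sides add up to $0$. The left hand sides add up to $1$, because
$b(u,v)+b(v,u)=[u,v]=1$ for each of the three unordered pairs. This
is a contradiction.

Now let $q\ge3$. Given $v\ne0$, choose $v'$ independent of $v$, and
put $z=a(v)v'-a(v')v$. Note that $z\notin\F v$. Eliminating $s(u)$
from the equations (\ref{F}) for $v$ and $v'$ gives, for $u\ne0$,
$$c(u)[u,z]=b(u,v)[u,v']-b(u,v')[u,v]
-\big(t(v)-t(v')\big)[u,v][u,v'].$$
The right hand side is a quadratic form in $u$ that vanishes at $z$.
So it equals $[u,z]\ell(u)$ for a linear form $\ell$, and
$c(u)=\ell(u)$ for $u\notin\F z$. As $c$ has no zeros there, the
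kernel of $\ell$ is $\F z$. Hence $c(u)=\kappa[u,z]$ for
$u\notin\F z$, with $\kappa\ne0$. Repeating the argument with $z$ in
the place of $v$, we find $z'\notin\F z$ and $\kappa'\ne0$ with
$c(u)=\kappa'[u,z']$ for $u\notin\F z'$. The linear forms
$\kappa[\cdot,z]$ and $\kappa'[\cdot,z']$ agree on $q-1\ge2$
different lines, so they are equal. This contradicts $z'\notin\F z$.
$\square$

\bigskip

The pattern in (ii) is wider than the one in (i), and we do not know
the least width at which (\ref{main}) fails over a given finite
field.

The field matters again when patterns are replaced by general linear
constraints. For a linear space $\mathcal L$ of $N\times N$ matrices,
put
$$\mathcal L^\perp=\{Y:\tr(XY)=0\hbox{ for all }X\in\mathcal L\}.$$
If $\mathcal L$ consists of the matrices that vanish on $J$, then
$T+\mathcal L$ and $T^{-1}+\mathcal L^\perp$ are the sets of
completions of $T|J$ and $T^{-1}|J^*$. For general $\mathcal L$ an
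infinite field is not enough.

\medskip

{\bf Example.} Let $\F=\mathbb R$ and $T=I_2$, and let $\mathcal L$
be spanned by
$G=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. As
$G$ has no real eigenvalues, every matrix in $I+\mathcal L$ has rank
$2$. As $\tr G\ne0$, the zero matrix is not in $I+\mathcal L^\perp$.
So the least ranks in these two sets add up to more than $2$.

\medskip

We leave the following question open.

\begin{question}
Let $\F$ be algebraically closed, let $\mathcal L$ be a subspace of
$\F^{N\times N}$, and let $T\in\F^{N\times N}$ be invertible. Are
there always $A\in T+\mathcal L$ and $B\in T^{-1}+\mathcal L^\perp$
with $\rank A+\rank B\le N$?
\end{question}

Our method gives a positive answer when the constraints do not couple
different rows.

\begin{theorem}
Let $\F$ be infinite, and let $\mathcal L$ be a subspace of
$\F^{N\times N}$ that is closed under left multiplication by diagonal
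matrices. Then for every invertible $T\in\F^{N\times N}$ there are
$A\in T+\mathcal L$ and $B\in T^{-1}+\mathcal L^\perp$ with
$\ker A=\ran B$.
\end{theorem}

{\bf Proof.} There are subspaces $L_1,\ldots,L_N$ of $\F^N$ such that
$\mathcal L$ consists of the matrices whose $i$th row annihilates
$L_i$ for all $i$. Then $\mathcal L^\perp$ consists of the matrices
whose $i$th column lies in $L_i$ for all $i$. These are the
descriptions (a) and (b) in the proof of Theorem \ref{inv}. The rest
of that proof does not use that the $L_i$ are coordinate subspaces,
so it applies unchanged. $\square$

\end{document}
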